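# Cross points and the size of the second coarse space in algebraic Woodbury–GenEO preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic Woodbury–GenEO preconditioners of Gouarin and Spillane start from a splitting of a symmetric positive definite matrix into symmetric subdomain matrices. Each negative eigenvalue of these matrices costs one global solve in the setup of a second, dense coarse space. We ask how much of this cost is unavoidable, whatever the splitting.

For subdomains arranged in a ring around one cross point, we give an exact formula. The least total number of non-positive local eigenvalues equals the largest number of non-positive eigenvalues that appear when the cross point is removed and a complex phase is inserted across one interface.

We then consider nearest-neighbour matrices on Cartesian grids that have bounded entries and dominate a multiple of the Dirichlet Laplacian. With $N$ cubic subdomains of width $m$ and overlap $\delta$, a locally computed splitting gives a second coarse space of dimension $O(N\log(m/\delta))$ in two dimensions and $O(Nm/\delta)$ in three. The constants depend on the contrast. Both orders are optimal for this class, in three dimensions already for a system with constant coefficients. For clamped linear elasticity with a bounded, uniformly positive definite tensor and minimal overlap, a local construction gives $O(N)$ and $O(N\log m)$.

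**Keywords:** domain decomposition, algebraic preconditioner, coarse space, cross point, inertia, semidefinite splitting

**AMS classification:** 65F08, 65N55, 15A63

## 1 Introduction

We are concerned with linear systems
$$Ax=b,\qquad A\in\mathbb R^{n\times n}\text{ sparse and symmetric positive definite (spd)},$$
for which only the assembled matrix is available. The unknowns are covered by subdomains $\Omega^1,\dots,\Omega^N$, of sizes $n^s$ and with restriction matrices $R^s$. A *splitting* of $A$ is a family of real symmetric matrices $B^s$ such that
$$A=\sum_{s=1}^N {R^s}^\top B^sR^s. \tag{1}$$
If every $B^s$ is symmetric positive semi-definite (spsd), these matrices can serve as Neumann matrices, and the GenEO technique [19] produces a two-level preconditioner with guaranteed spectral bounds.

Gouarin and Spillane [10] allow the $B^s$ to be indefinite. They assemble the positive and negative parts of the $B^s$ separately, which gives $A=A_+-A_-$, and apply GenEO to $A_+$. The Woodbury identity then yields preconditioners for $A$, called AWG, whose spectral bounds hold for every splitting. The price is a second coarse space of dimension $n_-=\operatorname{rank}A_-$. Its basis is dense, and computing it takes one solve with $A_+$ per negative eigenvalue of the $B^s$. The bound proved in [10] is
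$$n_-\le \sum_{s=1}^N n^s-n, \tag{2}$$
which is the size of the whole overlap. Finding better splittings is mentioned there as future work. Our question is the converse one: *which part of the second coarse space is forced by the matrix and the partition, and what forces it?*

Other algebraic spectral coarse spaces avoid the Woodbury correction [2, 3, 13], and its cost is one of the motivations of [2]. In [14], spsd splittings are shown to be equivalent to local Gram factorizations, and it is observed that their existence is unclear for general stencils. These works give no bounds on $n_-$. The case $n_-=0$ has a longer history in linear algebra. An spsd matrix with a chordal sparsity pattern is a sum of spsd matrices supported on cliques [1, 11]. For a cycle whose subdomains are its edges, Drton and Yu [9] prove that an spsd matrix has an spsd splitting if and only if it stays spsd when one pair of off-diagonal entries changes sign. This is the closest result that we know. Ruozzi and Tatikonda [18] use graph covers in a similar way for subdomains of size two. To our knowledge, the least number of negative eigenvalues has not been studied when it is not zero.

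The results are as follows.

- **One cross point.** For every spd matrix and every ring of subdomains, the least total number of non-positive eigenvalues of the $B^s$ is a maximum over one angle (Theorem 1).
- **Upper bounds.** Consider nearest-neighbour matrices of bounded contrast on Cartesian grids with Dirichlet conditions (Assumption 1). Each subdomain has $m=H/h$ cells per side, and the overlap $\delta$ is counted in cells. The bound (2) is then of order $N\delta m^{d-1}$. A local construction achieves $N\log(m/\delta)$ for $d=2$ and $Nm/\delta$ for $d=3$ (Theorem 2).
- **Reduction to cross points.** In the same setting with minimal overlap, the optimum is bounded on both sides by sums over cross points or edges. The upper bound involves a small shift of $A$ and a remainder of order $N(\log m)^{d-2}$ (Theorem 3). For clamped, uniformly positive definite elasticity, only the remainder is left (Corollary 1).
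- **Lower bounds.** The orders in Theorem 2 cannot be improved by any splitting, or by any other low-rank modification of $A$ that has an spsd splitting (Theorem 4).

Section 2 introduces the index of a splitting. Section 3 treats one cross point. Section 4 contains the constructions for Cartesian partitions, and Section 5 the examples that show their optimality.

## 2 Splittings and their index

### 2.1 Notation

For a Hermitian matrix $M$, let $\nu_+(M)$, $\nu_-(M)$ and $\nu(M)$ be the numbers of positive, negative and non-positive eigenvalues. We use the same notation for Hermitian forms. By the min-max principle,
$$\nu_\pm(Z^*MZ)\le\nu_\pm(M)\ \text{ for any }Z,\qquad \nu(Z^*MZ)\le \nu(M)\ \text{ for injective }Z, \tag{3}$$
$$\nu_\pm(M+M')\le\nu_\pm(M)+\nu_\pm(M'),\qquad \nu(M+M')\le\nu_-(M)+\nu(M'). \tag{4}$$

As in [10], a *partition* is a family of possibly overlapping sets $\Omega^s$ that covers the index set $\Omega$. A real symmetric matrix $M$ is *compatible* with the partition if $M_{ij}\ne0$ implies that $\{i,j\}\subset\Omega^s$ for some $s$. This is the minimal overlap assumption of [10].

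A compatible matrix has at least one splitting: divide each entry equally among the subdomains that contain both of its indices. We call this the *equal splitting*. The equal splitting of the identity consists of positive diagonal matrices $D^s$.

**Definition 1 (Splitting index).** For a compatible matrix $M$, let
$$\iota(M):=\min\Big\{\sum_{s=1}^N\nu(B^s)\ ;\ (B^s)\text{ is a splitting of }M\Big\}.$$

The number $\nu(B^s)$ is denoted by $n^s_-$ in [10]. The sum $\sum_s\nu(B^s)$ bounds both $n_-$ and the number of solves with $A_+$. It equals the number of solves when the $B^s$ are non-singular.

For $U\subset\Omega$, let $M[U]$ be the principal submatrix on $U$, equipped with the partition formed by the non-empty sets $\Omega^s\cap U$. A splitting of $M$ restricts to a splitting of $M[U]$.

### 2.2 Chains of subdomains

The first lemma is the indefinite version of the classical elimination argument for chordal patterns.

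**Lemma 1.** *Assume that $\Omega^s\cap\Omega^t=\emptyset$ whenever $|s-t|\ge2$. Then $\iota(M)=\nu(M)$ for every compatible $M$.*

*Proof.* The map $u\mapsto(R^su)_s$ is injective, so (3) gives $\nu(M)\le\iota(M)$.

For the converse, choose $\eta>0$ so small that $M-\eta I$ has exactly $\nu(M)$ negative eigenvalues and no singular principal submatrix. Apply block Gaussian elimination to $M-\eta I$ with the successive blocks $\Omega^s\setminus\Omega^{s+1}$, where $\Omega^{N+1}=\emptyset$. By induction, block $s$ is coupled at step $s$ only to remaining indices of $\Omega^s$. Step $s$ therefore subtracts a matrix ${R^s}^\top C^sR^s$, where $C^s$ is congruent to the pivot bordered by zeros. Thus $(C^s)$ is a splitting of $M-\eta I$, and $\sum_s\nu_-(C^s)=\nu(M)$ by Sylvester's law of inertia.

The matrices $B^s=C^s+\eta D^s$ split $M$, and $\nu(B^s)\le\nu_-(C^s)$ by (4). ∎

An spd matrix on a chain, and in particular on two subdomains, therefore needs no second coarse space.

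## 3 The exact index at one cross point

We now close the chain into a ring. A family of Hermitian matrices, which does not depend on any splitting, gives lower bounds on the index. We show that the best of these bounds is attained.

### 3.1 Twisted matrices

**Definition 2 (Ring).** Let $N\ge3$, and let $\Gamma^0$ be the possibly empty set of indices that belong to all subdomains. The partition is a *ring* if every other index belongs either to one subdomain only, or to exactly two subdomains that are consecutive modulo $N$. We set $\Gamma:=(\Omega^N\cap\Omega^1)\setminus\Gamma^0$.

Four squares around a vertex form a ring, and so do four cubes around an edge.

**Definition 3 (Twisted matrix).** Let $M$ be compatible with a ring and let $\theta\in\mathbb R$. The Hermitian matrix $M_\theta$ is obtained from $M[\Omega\setminus\Gamma^0]$ by multiplying $M_{ij}$ by $e^{\mathrm i\theta}$ and $M_{ji}$ by $e^{-\mathrm i\theta}$, for all $i\in\Omega^N\setminus\Omega^1$ and $j\in\Gamma$. We set
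$$\Phi(M):=\max_{\theta\in\mathbb R}\nu(M_\theta).$$

In physical terms, $\theta$ is a magnetic flux through the cross point.

Given $u\in\mathbb C^{\Omega\setminus\Gamma^0}$, extended by zero, let $u^s=R^su$ for $s<N$. Let $u^N$ be $R^Nu$ with its entries on $\Gamma$ multiplied by $e^{\mathrm i\theta}$.

**Lemma 2.** *Let $M$ be compatible with a ring and let $\theta\in\mathbb R$.*

*(i) Every splitting $(B^s)$ of $M$ satisfies*
$$u^*M_\theta u=\sum_{s=1}^N (u^s)^*B^su^s. \tag{5}$$
*Hence $\Phi(M)\le\iota(M)$, and $M_\theta$ is positive semi-definite if $M$ has an spsd splitting.*

*(ii) If $E$ is real symmetric and $M+E$ has an spsd splitting, then $\operatorname{rank}E\ge\frac12\nu_-(M_\theta)$.*

*Proof.* (i) The phase changes only those terms of $(u^N)^*B^Nu^N$ that have one index in $\Gamma$ and the other in $\Omega^N\setminus\Omega^1$. Such a pair lies in no other subdomain, so $B^N_{ij}=M_{ij}$. This proves (5). The bound on $\Phi$ follows from (3).

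(ii) By (i), $M_\theta+E_\theta$ is positive semi-definite, so $\nu_-(M_\theta)\le\nu_+(E_\theta)$. Write $E_\theta=E[\Omega\setminus\Gamma^0]+Z+Z^*$, where $Z$ is a multiple of a submatrix of $E$ bordered by zeros. The form of $Z+Z^*$ vanishes on $\operatorname{Ker}Z$, so $\nu_+(Z+Z^*)\le\operatorname{rank}E$. By (4), $\nu_+(E_\theta)\le2\operatorname{rank}E$. ∎

### 3.2 Quadratic forms on Lagrangian subspaces

Let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\in\mathbb R^{2g\times2g}$. A subspace of $\mathbb R^{2g}$ is *Lagrangian* if it has dimension $g$ and the form $z^\top Jz'$ vanishes on it. The graphs $\{(b,Tb)\}$ of real symmetric matrices $T$ are dense among the Lagrangian subspaces.

For $k=0$, the next lemma is a form of the Kalman–Yakubovich–Popov lemma [17]. Its complex counterpart is related to the description of higher-rank numerical ranges by Li and Sze [15]. We need a real matrix $T$, and we obtain it from the generic case of Williamson's normal form [21].

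**Lemma 3.** *Let $K\in\mathbb R^{2g\times 2g}$ be symmetric and let $0\le k\le g$. Assume that*
$$\nu_+(K+\mathrm i\lambda J)\ge g-k\quad\text{for all }\lambda\in\mathbb R. \tag{6}$$
*Then there is a real symmetric $T$ such that the form of $K$, restricted to the graph of $T$, has at least $g-k$ positive eigenvalues.*

*Proof.* For $|\lambda|>\|K\|$, the left-hand side of (6) equals $g$. By compactness, (6) therefore survives small perturbations of $K$. Choose a symmetric $K'$ that satisfies (6), such that $K-K'$ is spd and $JK'$ has simple non-zero eigenvalues. This is possible because the last condition fails only on a proper algebraic set.

If $z,z'$ are eigenvectors of $JK'$ with eigenvalues $\mu,\mu'$, then
$$z^\top K'z'=-\mu'z^\top Jz'=\mu\, z^\top Jz'.$$
Both products vanish unless $\mu+\mu'=0$. So $\mathbb R^{2g}$ is a direct sum, orthogonal for $J$ and $K'$, of the following spaces.

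- The space $V_0$ belongs to the eigenvalues off the imaginary axis. Those with negative real part define a real subspace $V_0^-$ of half its dimension, on which both forms vanish.
- Each pair of imaginary eigenvalues defines a plane $V_j$. In suitable symplectic coordinates $(x,y)$ on $V_j$, the form of $K'$ is $a_j(x^2+y^2)$ with $a_j\neq0$.

On the complexification of $V_0$, the form of $K'+\mathrm i\lambda J$ has at most $\frac12\dim V_0$ positive eigenvalues. On that of $V_j$, its eigenvalues are $a_j\pm\lambda$. For $\lambda>0$ different from all $|a_j|$, (6) thus gives
$$\#\{j;\ a_j<-\lambda\}\le k+\#\{j;\ a_j>\lambda\}.$$
Let $a^+_1\ge a_2^+\ge\cdots$ be the positive $a_j$, and let $a_1^-\ge a_2^-\ge\cdots$ be the absolute values of the negative ones. Whenever $a^-_{k+l}$ exists, with $l\ge1$, letting $\lambda$ increase to it shows that $a_l^+$ exists and that $a_l^+\ge a^-_{k+l}$.

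Pair the planes of $a_l^+$ and $a_{k+l}^-$. In their sum, take the subspace $\{((x,y),(x,-y))\}$. The form of $J$ vanishes on it, and the form of $K'$ is $(a_l^+-a_{k+l}^-)(x^2+y^2)\ge0$. Add $V_0^-$ and one line from each unpaired plane. The result is a Lagrangian subspace.

At most $k$ unpaired planes have $a_j<0$. Hence $K'$ is non-negative, and $K$ is positive definite, on a subspace of dimension $g-k$ of this Lagrangian subspace. That property is open, so it holds for a nearby graph. ∎

### 3.3 The min-max formula

The proof cuts the ring and adds opposite terms on the two sides of the cut. Cuts and magnetic phases are compared in a similar way in Berkolaiko's work on nodal counts [4].

**Theorem 1 (Index of a ring).** *If $A$ is spd and compatible with a ring, then*
$$\min_{(B^s)}\ \sum_{s=1}^N\nu(B^s)=\max_{\theta\in\mathbb R}\ \nu(A_\theta),$$
*where the minimum is over all real symmetric splittings of $A$.*

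*Proof.* Let $k=\Phi(A)$. By Lemma 2, it suffices to find a splitting with $\sum_s\nu(B^s)\le k$.

*Step 1: removing $\Gamma^0$.* Let $A'=A[\Omega\setminus\Gamma^0]$, and write a vector as $(u,z)$ with $z$ its part on $\Gamma^0$. Completing the square, the form of $A$ is
$$(u+Xz)^\top A'(u+Xz)+z^\top Sz$$
for some matrix $X$ and some spd matrix $S$. Let $(B'^s)$ be a splitting of $A'$, with restrictions $R'^s$. Define $B^s$ by the form
$$(R'^su+R'^sXz)^\top B'^s(R'^su+R'^sXz)+N^{-1}z^\top Sz.$$
Since $\Gamma^0\subset\Omega^s$, this form involves only unknowns of $\Omega^s$. The $B^s$ split $A$, and $B^s$ is congruent to $B'^s\oplus S$. So $\nu(B^s)=\nu(B'^s)$, and we may assume that $\Gamma^0=\emptyset$.

*Step 2: cutting the ring.* In $\Omega^N$, replace $\Gamma$ by a new copy of itself. The ring becomes a chain. Assemble any splitting of $A$ on this chain, and call the resulting form $\hat A(v,x,y)$. Here $x$ lives on $\Gamma\subset\Omega^1$, $y$ on the copy, and $v$ on the other indices. By (5), the form of $A_\theta$ is the Hermitian extension of $\hat A$ restricted to $y=e^{\mathrm i\theta}x$.

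The block of $v$ is a principal submatrix of $A$, so it is spd. Let $q(x,y)$ be the Schur complement with respect to this block, and set $g=|\Gamma|$. Then $\nu(A_\theta)$ is the number of non-positive eigenvalues of $x\mapsto q(x,e^{\mathrm i\theta}x)$. In particular $k\le g$.

Put $x=a+b$ and $y=a-b$. The form $q(a,a)$ is a Schur complement of $A$, so it is positive definite. In a suitable basis of $\mathbb R^g$,
$$q=\|a\|^2+2a^\top Cb+b^\top Pb .$$
Let $K$ be the matrix of the form $h(b,w)=b^\top Pb-\|Cb+w\|^2$ on $\mathbb R^{2g}$. For complex $z=(b,w)$ and $a=\mathrm i\lambda b$, we have
$$z^*(K+\mathrm i\lambda J)z=h(b,w)-2\operatorname{Re}(a^*w)=q(a+b,a-b)-\|a+Cb+w\|^2 .$$
Moreover $a-b=e^{\mathrm i\theta}(a+b)$ with $e^{\mathrm i\theta}=(\mathrm i\lambda-1)/(\mathrm i\lambda+1)$. It follows that
$$\nu_+(K+\mathrm i\lambda J)=g-\nu(A_\theta)\ge g-k. \tag{7}$$

*Step 3: choosing the terms on the cut.* Let $T$ be given by Lemma 3, and set
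$$\hat A_T=\hat A+\tfrac12\big(x^\top Tx-y^\top Ty\big).$$
Its Schur complement with respect to $v$ is
$$q+2a^\top Tb=\|a+(C+T)b\|^2+h(b,Tb),$$
so $\nu(\hat A_T)\le k$. The form $\hat A_T$ is compatible with the chain. By Lemma 1, it has a splitting with $\sum_s\nu(B^s)\le k$. The terms in $T$ cancel when $y=x$, so the same matrices split $A$. ∎

**Remark 1.** The formula counts local eigenvalues. The rank $n_-$ can be smaller, because of zero eigenvalues or linear dependencies. Lemma 2(ii) with $E=A_-$ shows that the least value of $n_-$ lies between $\frac12\max_\theta\nu_-(A_\theta)$ and $\max_\theta\nu(A_\theta)$.

## 4 Local splittings for Cartesian partitions

In this section, splittings computed on pairs of subdomains and on rings are glued into a global splitting. The gluing creates some non-positive eigenvalues, which we count.

### 4.1 Setting

Let $d\in\{2,3\}$, and let $N_1\ge2$, $m\ge2$ and $1\le\delta\le m/2$ be integers. The domain $\omega=(0,N_1m)^d$ is divided into $N=N_1^d$ closed cubes $\omega^s$ of side $m$. The *nodes* are the points of $\mathbb Z^d\cap\omega$, and each carries $p$ unknowns. Distances are measured in the maximum norm unless stated otherwise. Two nodes at distance 1 are *adjacent*.

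The subdomain $\Omega^s$ consists of the unknowns at distance less than $\delta$ from $\omega^s$. For $\delta=1$, subdomains share only their interfaces, as in the experiments of [10]. We identify a set of nodes with the set of its unknowns.

Let $L$ be the Dirichlet Laplacian, defined by $u^\top Lu=\sum\|u(x)-u(y)\|^2$. The sum is over the edges of $\mathbb Z^d$, and $u$ is extended by zero. Dividing each term equally among the subdomains that contain its nodes gives an spsd splitting $(L^s)$. Every edge inside $\Omega^s$ has weight at least $2^{-d}$ in $L^s$.

**Assumption 1.** The symmetric matrix $A$ couples only equal or adjacent nodes. There are constants $c_0,c_1>0$ such that $A-c_0L$ is spsd and $|A_{ij}|\le c_1$ for all $i,j$.

This holds for the $Q_1$ discretization of any symmetric second order system in divergence form that has bounded coefficients and is coercive on $H^1_0$. Indeed, on one cell, $\int\|\nabla u\|^2$ and the sum of the squared edge differences are equivalent on $Q_1$.

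In this section, $C$ denotes constants that depend only on $d,p,c_0,c_1$. Constants $C_\tau$ may also depend on a shift $\tau\in(0,c_0)$. A construction is called *local* if $B^s$ is determined by the grid, by $\tau$, and by the entries of $A$ in the subdomains that meet $\Omega^s$.

### 4.2 Gluing local splittings

Let $\ell\ge1$ be a 1-Lipschitz function on the nodes. It will be the length over which the cut-off functions vary. The next lemma is a standard Neumann bracketing argument on a Whitney decomposition.

**Lemma 4.** *For $\tau,\kappa>0$, there is a constant $C'$ that depends only on $d$, $p$ and $\kappa/\tau$ such that*
$$\nu\big(\tau L^s-\kappa\operatorname{diag}(\ell^{-2})\big)\le C'\Big(1+\sum_{x\in\Omega^s}\ell(x)^{-d}\Big).$$

*Proof.* Fix $\eta>0$ with $2^{d+2}\eta^2\kappa<\tau$, and set $m_j=2^{-j}m$. The nodes of $\Omega^s$ form a box with between $m$ and $2m$ nodes per side. This box is generation 0. A box $b$ of generation $j$ is *final* if $m_j\le\eta\min_b\ell$. Otherwise, each side with more than one node is halved as evenly as possible, and the pieces belong to generation $j+1$. The process ends because $\ell\ge1$.

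A box of generation $j$ has between $\max(1,\lfloor m_j\rfloor)$ and $\lceil 2m_j\rceil$ nodes per side. So it has at least $(m_j/2)^d$ nodes, and its diameter is less than $2m_j$.

Let $b$ be final, of generation $j\ge1$. Its parent contains a node where $\ell<2m_j/\eta$, so $\ell\le(2/\eta+4)m_j$ on $b$. Hence $\sum_{x\in b}\ell(x)^{-d}\ge(4/\eta+8)^{-d}$. The number of final boxes is therefore at most $1+(4/\eta+8)^d\sum_{x\in\Omega^s}\ell(x)^{-d}$.

Suppose that $u$ has mean zero on every final box, which imposes $p$ conditions per box. On a box, the discrete Poincaré inequality holds with the squared diameter as its constant. Summing over the final boxes gives
$$\sum_{x\in\Omega^s}\ell(x)^{-2}\|u(x)\|^2\le 2^{d+2}\eta^2\,u^\top L^su .$$
By the choice of $\eta$, the matrix in the statement is positive definite on this subspace. ∎

**Lemma 5 (Gluing).** *Let Assumption 1 hold, let $0<\tau<c_0$, and set $A'=A-\tau L$. Let $w_j\ge0$ be finitely many functions on the nodes such that*

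- *$|w_j(x)-w_j(y)|\le3$ for adjacent nodes $x,y$;*
- *at each node, at most 50 of the $w_j$ are non-zero, and $\max_jw_j\ge\ell/5$.*

*Let $U_j=\{w_j>0\}$, and let $(B_j^s)_s$ be a splitting of $A'[U_j]$ for each $j$. Then formula (8) below defines a splitting of $A$ with*
$$\sum_s\nu(B^s)\le\sum_{j,s}\nu_-(B^s_j)+C_\tau\Big(N+\sum_x\ell(x)^{-d}\Big).$$

*Proof.* We use the IMS localization formula [6]. Let $w=(w_j)_j$ and $\chi=w/\|w\|$, and let $X_j$ be the diagonal matrix of multiplication by $\chi_j$. For adjacent nodes,
$$\|\chi(x)-\chi(y)\|\le \frac{2\|w(x)-w(y)\|}{\|w(x)\|}\le \frac{300}{\ell(x)}.$$
Since $\|\chi\|=1$, the matrix $Y=A'-\sum_jX_jA'X_j$ has the blocks
$$Y_{xy}=\tfrac12\|\chi(x)-\chi(y)\|^2A'_{xy}.$$
Let $(Y^s)$ be its equal splitting. The absolute row sums of $Y^s$ at node $x$ are at most $\kappa\ell(x)^{-2}$, where $\kappa$ depends only on $d,p,c_0,c_1$. By diagonal dominance, $Y^s+\kappa\operatorname{diag}(\ell^{-2})$ is spsd.

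Extend $B_j^s$ by zero to $\Omega^s$, and let $X_j^s=X_j[\Omega^s]$. The matrices
$$B^s=\sum_jX_j^sB_j^sX_j^s+\tau L^s+Y^s \tag{8}$$
split $\sum_jX_jA'X_j+\tau L+Y=A$. By (3) and (4),
$$\nu(B^s)\le\sum_j\nu_-(B_j^s)+\nu\big(\tau L^s-\kappa\operatorname{diag}(\ell^{-2})\big).$$
Apply Lemma 4 and sum over $s$. Each node lies in at most $2^d$ subdomains, which gives the result. ∎

### 4.3 A bound for every matrix in the class

For a node $x$, let $t_1\le\dots\le t_d$ be the distances of its coordinates to $m\mathbb Z$, in increasing order. Then $\rho(x):=t_2$ is the distance to the coarse vertices if $d=2$, and to the coarse edges if $d=3$. Set
$$\Lambda_2(t)=\log t,\qquad\Lambda_3(t)=t.$$

**Theorem 2 (Upper bound).** *Under Assumption 1, a local construction gives a splitting with*
$$n_-\le\sum_s\nu(B^s)\le C\,N\Lambda_d(m/\delta).$$

*Proof.* Take $\tau=c_0/2$ and $\ell=\delta+\rho$. For each $(d-1)$-dimensional face $F$ of a cube $\omega^s$, let $\omega_F$ be the union of the two cubes of side $m$ that share $F$. One of them may lie outside $\omega$. Let $w_F(x)$ be the distance from $x$ to the set $\{z\in\mathbb R^d;\ \operatorname{dist}(z,\omega_F)\ge\delta\}$.

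These functions are 1-Lipschitz, and at most 48 of them are non-zero at any node. For a face $F$ nearest to $x$, we have $w_F(x)=\delta+\rho(x)$. So Lemma 5 applies.

The set $U_F$ is one subdomain, or the union of two subdomains that share a face. In the second case, any two adjacent nodes of $U_F$ lie together in one of the two. Since $A'[U_F]$ is spd, Lemma 1 splits it into spd matrices on these subdomains. We assign zero to all other subdomains, so that $\nu_-(B_F^s)=0$ for all $F$ and $s$.

At most $CN(k+1)m^{d-2}$ nodes have $\rho=k$. Therefore
$$\sum_x\ell(x)^{-d}\le CNm^{d-2}\sum_{0\le k\le m/2}(\delta+k)^{1-d}\le CN\Lambda_d(m/\delta).$$
Since $m/\delta\ge2$, the term $N$ in Lemma 5 is absorbed. ∎

For $d=3$ and $\delta=1$, this bound is the size of the wirebasket, whereas (2) is the size of the faces.

### 4.4 Reduction to cross points

In this subsection $\delta=1$ and $m\ge8$. A *crossing* is a coarse vertex if $d=2$ and a coarse edge if $d=3$. It is *interior* if it is not contained in $\partial\omega$. Set $\sigma=\lfloor m/2\rfloor$ if $d=2$, and $\sigma=t_3$ if $d=3$.

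A node with $2\rho+3<\sigma$ has a unique nearest crossing. Let $U_e$ be the set of such nodes whose nearest crossing is $e$. These nodes satisfy $t_2<m/4-1$, and also $t_3\ge t_2+4$ if $d=3$. Two of them that are adjacent thus have the same nearest crossing. Hence $A$ does not couple different sets $U_e$.

If $e$ is interior, $U_e$ meets only the four subdomains around $e$, and they induce a ring on it. We define
$$\Phi_e(M):=\Phi(M[U_e]).$$

**Theorem 3 (Localization of the index).** *Let Assumption 1 hold, with $\delta=1$ and $m\ge8$, and let $0<\tau<c_0$. With sums taken over the interior crossings,*
$$\frac2d\sum_e\Phi_e(A)\ \le\ \iota(A)\ \le\ \sum_e\Phi_e(A-\tau L)+C_\tau N(\log m)^{d-2}.$$
*A local construction gives a splitting for which $\sum_s\nu(B^s)$ satisfies the upper bound.*

*Proof. Upper bound.* Take $\ell=1+\sigma$. Use the functions $w_F$ from the previous proof. For each crossing $e$, add the function $w_e$ that equals $\sigma-2\rho-3$ on $U_e$ and zero elsewhere. At every node,
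$$\max_ew_e+4\max_Fw_F\ge(\sigma-2\rho-3)+4(1+\rho)\ge\ell,$$
so the hypotheses of Lemma 5 hold.

The faces contribute no negative eigenvalues, as before. Neither do the boundary crossings, whose sets $U_e$ meet at most two subdomains. At an interior crossing, use the optimal splitting of the spd matrix $(A-\tau L)[U_e]$ from Theorem 1.

If $d=2$, then $\sum_x\ell^{-2}\le4N$. If $d=3$, at most $CN(k+1)^2$ nodes have $\sigma=k$, so $\sum_x\ell^{-3}\le CN\log m$. Lemma 5 gives the upper bound.

*Lower bound.* Let $(B^s)$ be any splitting. Choose an angle $\theta_{st}=-\theta_{ts}$ for each pair of cubes that share a face. Let $\mathcal V$ be the space of families $(u^s)$ of complex local vectors that vanish where $\rho=0$ and satisfy $u^t=e^{\mathrm i\theta_{st}}u^s$ on shared faces.

A node with $\rho>0$ lies in one subdomain, or in exactly two that share a face. For $(u^s)\in\mathcal V$, the product $\bar u_i^su_j^s$ therefore has the same value $\pi_{ij}$ for all $s$ with $i,j\in\Omega^s$. Hence
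$$\sum_s(u^s)^*B^su^s=\sum_{i,j}A_{ij}\pi_{ij}.$$
It follows that the subspaces $\mathcal V_e\subset\mathcal V$ of families supported in $U_e$ are mutually orthogonal for this form.

On $\mathcal V_e$, multiplying the four local vectors by unit scalars moves all phases to one face. By (5), the form becomes that of $A[U_e]_{\theta_e}$, where $\theta_e$ is the oriented sum of the four angles around $e$. By (3),
$$\sum_s\nu(B^s)\ge\sum_e\nu\big(A[U_e]_{\theta_e}\big).$$

It remains to choose the angles. Take them to be zero on the faces normal to $x_1$. If $d=2$, each $\theta_e$ is then the difference of the angles on two faces normal to $x_2$ that are consecutive in the direction $x_1$. Choosing these angles successively along each row, we can prescribe all the $\theta_e$.

If $d=3$, the faces normal to $x_2$ prescribe $\theta_e$ in the same way on the edges parallel to $x_3$. Independently, the faces normal to $x_3$ prescribe it on the edges parallel to $x_2$. Take maximizing angles on these edges, and label the axes so that the edges parallel to $x_1$ contribute least to $\sum_e\Phi_e(A)$. This gives the factor $2/3$. ∎

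The next corollary concerns the situation that motivates [10]: Neumann matrices exist, but they have been lost in the assembly.

**Corollary 1 (Unknown Neumann matrices).** *Let Assumption 1 hold, with $\delta=1$ and $m\ge8$. Assume that $A-c_0L$ has an spsd splitting, which need not be known. Then the local construction of Theorem 3, with $\tau=c_0/2$, gives*
$$n_-\le CN\quad(d=2),\qquad n_-\le CN\log m\quad(d=3).$$
*This applies to $Q_1$ linear elasticity, clamped on $\partial\omega$, with a bounded tensor $\mathbb C(x)$ such that $\mathbb C\varepsilon:\varepsilon\ge2\mu_0\|\varepsilon\|^2$ for some $\mu_0>0$.*

*Proof.* By Lemma 2(i), $(A-c_0L)[U_e]_\theta$ is positive semi-definite. The off-diagonal entries of $L$ are non-positive, so $u^*L[U_e]_\theta u\ge|u|^\top L|u|>0$ for $u\ne0$. Here $|u|$ is the vector of moduli, extended by zero. Hence $\Phi_e(A-\tau L)=0$ for every $e$.

For elasticity, add $\mu_0\big((\operatorname{div}u)^2-\operatorname{tr}((\nabla u)^2)\big)$ to the energy density. As in the usual proof of Korn's first inequality, this term integrates to zero on $H_0^1$, so $A$ is unchanged. The new density is at least $\mu_0\|\nabla u\|^2$. If $c_0$ is a small enough multiple of $\mu_0$, then $A-c_0L$ is a sum of spsd element matrices. ∎

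### 4.5 Remarks on the implementation

1. The constructions use the assembled entries, the grid position of each unknown and a lower bound for $c_0$. They use no element matrices.
2. Theorem 2 needs one block elimination per face. Theorem 3 needs, in addition, one Hamiltonian eigenvalue problem of order $2|\Gamma|$ per crossing, and a small perturbation of it. By (7), its imaginary eigenvalues locate the angles at which $\nu(A_\theta)$ can change.
3. An entry of $B^s$ equals the corresponding entry of $A$ unless both indices are shared with another subdomain. Fill-in is therefore confined to the overlap.
4. The spectral bounds of [10] hold for any splitting, so they apply to (8).

## 5 Optimality of the bounds

We return to a general overlap $\delta$. The examples are $Q_1$ matrices of energies $\mathcal E(u)=\int W(x,\nabla u)\,dx$ on $H_0^1(\omega)^d$, with $W$ quadratic in $\nabla u$. They are coercive on ordinary fields, but they take negative values on multivalued fields that branch at a crossing. We extend $W$ to complex arguments as a Hermitian form.

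**Definition 4 ($\theta$-field).** Let $(r,\varphi)$ be polar coordinates around a point if $d=2$, or around a vertical line if $d=3$. We call this point or line the axis. A *$\theta$-field* is a smooth function $u$ of $r>0$, $\varphi\in\mathbb R$ and, if $d=3$, the vertical coordinate, such that $u(\varphi+2\pi)=e^{\mathrm i\theta}u(\varphi)$ and $\|u\|$ has compact support away from the axis.

The density $W(x,\nabla u)$ of a $\theta$-field is single-valued, so its energy is well defined.

### 5.1 A plane system

Let $m\ge4$. Set $j_m=\lfloor\frac1{20}\log(m/4)\rfloor$ and $b(t)=\frac34\operatorname{dist}(t,20\mathbb Z)$. Around each interior crossing, let $\beta=b(\log r)$ on the annulus $1\le r\le e^{20j_m}$. Let $\beta=0$ elsewhere, and define
$$W_2(x,\nabla u)=\|\nabla u\|^2+2\beta(x)\det\nabla u. \tag{9}$$

**Lemma 6.** *The energy of $W_2$ is at least $\frac14\int\|\nabla u\|^2$ on $H^1_0(\omega)^2$. There is a fixed $\pi$-field, supported in $1<r<e^{10}$, whose energy is negative whenever $j_m\ge1$.*

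*Proof.* For a smooth real field on one annulus, write $u_1+\mathrm iu_2=\sum_kf_k(t)e^{\mathrm ik\varphi}$ with $t=\log r$. In these conformal coordinates, the integral of the Jacobian over $\varphi$ is $\pi\sum_kk(|f_k|^2)'$. The function $b$ vanishes at both ends of the annulus. After an integration by parts, the energy on the annulus is
$$2\pi\sum_k\int\Big(|f_k'|^2+(k^2-kb')|f_k|^2\Big)\,dt .$$
For integer $k$, we have $k^2-kb'\ge k^2/4$. This proves the first claim.

The same formula holds for $u_1+\mathrm iu_2=f(t)e^{\mathrm i\varphi/2}$ with $f\in C_c^\infty(0,10)$. In this case $k^2-kb'=\frac14-\frac38=-\frac18$. Since $\pi^2/100<\frac18$, some $f$ makes the energy negative. ∎

### 5.2 A system with constant coefficients in space

With $F_{ij}=\partial_ju_i$, let
$$Q(F)=2\sum_{i=1}^3|F_{ii}|^2-|\operatorname{tr}F|^2+|F_{12}|^2+|F_{23}|^2+|F_{31}|^2 .$$
Choi and Lam [5] proved that $Q(a\xi^\top)\ge0$ for all $a,\xi\in\mathbb R^3$, although this biquadratic form is not a sum of squares; see also [12]. By Plancherel's theorem, $\int Q(\nabla u)\ge0$ on $H_0^1(\omega)^3$.

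Ellipticity on multivalued maps has been studied in [7, 16]. For continuous non-negative integrands, De Rosa, Lei and Young [8] show that it holds for all multiplicities if and only if the integrand is polyconvex. That statement does not prescribe the branch set. We need the branch set to be one straight line.

**Lemma 7.** *For every sufficiently small $\theta>0$, there is a $\theta$-field $u$ with $\int Q(\nabla u)<0$.*

*Proof.* Denote the coordinates by $(x,y,z)$, and write $\theta=2\pi\alpha$.

*Step 1: reduction to a scalar problem.* Let
$$v=\cos x\cos y+\mathrm i\sin x\sin y,\qquad\gamma=\cos2x\cos2y .$$
Then $v_{xx}=v_{yy}=-v$, and direct calculation gives
$$|v|^2=|v_{xy}|^2=\tfrac12(1+\gamma),\qquad|v_x|^2=|v_y|^2=\tfrac12(1-\gamma),$$
$$\bar vv_y+\bar v_{xy}v_x=\mathrm i\sin2x,\qquad 2\bar v_xv_y=\sin2x\sin2y+\mathrm i(\cos2x-\cos2y).$$
Let $\phi(x,y)$ be a scalar $\theta$-field in the plane, and set $U=\phi\,e^{\mathrm iz}(-v_x,-v_y,-\mathrm iv)$. Up to the factor $e^{\mathrm iz}$, the diagonal entries of $\nabla U$ are $\phi v-\phi_xv_x$, $\phi v-\phi_yv_y$ and $\phi v$. Expanding, we get
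$$\begin{aligned}Q(\nabla U)={}&-2\gamma|\phi|^2+\tfrac12\gamma_x(|\phi|^2)_x-2\sin2x\,\operatorname{Im}(\bar\phi\phi_y)\\&+|v_x\phi_x-v_y\phi_y|^2+|v|^2|\phi_x|^2+|v_x|^2|\phi_y|^2 .\end{aligned}$$
Since $\gamma_{xx}=-4\gamma$, the integrals of the first two terms cancel. The vector field $\operatorname{Im}(\bar\phi\nabla\phi)$ is single-valued and compactly supported, and its curl is $2\operatorname{Im}(\bar\phi_x\phi_y)$. So the third term has the same integral as $-2\cos2x\operatorname{Im}(\bar\phi_x\phi_y)$. Hence
$$\int_{\mathbb R^2}Q(\nabla U)\,dx\,dy=\int_{\mathbb R^2}G(x,y;\nabla\phi)\,dx\,dy,$$
where
$$G(x,y;\xi)=|\xi_1|^2+(1-\gamma)|\xi_2|^2-\sin2x\sin2y\operatorname{Re}(\bar\xi_1\xi_2)-(\cos2x+\cos2y)\operatorname{Im}(\bar\xi_1\xi_2).$$

*Step 2: the test function.* Set
$$\zeta_0=\tfrac1{16}x+\mathrm iy,\qquad\zeta_\infty=x-\tfrac14\sin2x-\mathrm iy .$$
Both $\log\zeta_0$ on $r\le1$ and $-\log\zeta_\infty$ on $r\ge2$ increase by $2\pi\mathrm i$ when $\varphi$ increases by $2\pi$. Fix a smooth function $\psi$ with the same property that agrees with them on these regions, and let $\phi=e^{\alpha\psi}$. We evaluate $\int G(\nabla\phi)$ as $\alpha\to0$.

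On $r<1$, we have $\nabla\phi=\alpha\zeta_0^{\alpha-1}(\frac1{16},\mathrm i)$ and $G(x,y;(\frac1{16},\mathrm i))=\frac1{256}-\frac18+O(r^2)$. Moreover,
$$\alpha^2\int_{r<1}|\zeta_0|^{2\alpha-2}=\frac\alpha2\int_0^{2\pi}\Big(\tfrac1{256}\cos^2\varphi+\sin^2\varphi\Big)^{\alpha-1}d\varphi=16\pi\alpha+O(\alpha^2).$$
This region contributes $-\frac{31}{16}\pi\alpha+O(\alpha^2)$. The annulus $1<r<2$ contributes $O(\alpha^2)$.

On $r>2$, we have $\nabla\phi=-\alpha\zeta_\infty^{-\alpha-1}(1-\frac12\cos2x,-\mathrm i)$. Thus $G(\nabla\phi)=\alpha^2|\zeta_\infty|^{-2\alpha-2}P$, where
$$P=\big(1-\tfrac12\cos2x\big)^2+1-\gamma+(\cos2x+\cos2y)\big(1-\tfrac12\cos2x\big).$$
This trigonometric polynomial has mean $\frac98+1-\frac14=\frac{15}8$. Uniformly for $0<\alpha\le1$, we have $|\zeta_\infty|^{-2\alpha-2}=r^{-2\alpha-2}+O(r^{-3})$. One integration by parts shows that each non-constant Fourier mode of $P$ has a uniformly bounded integral against $r^{-2\alpha-2}$. Finally $\alpha^2\int_{r>2}r^{-2\alpha-2}=\pi\alpha+O(\alpha^2)$. This region therefore contributes $\frac{15}8\pi\alpha+O(\alpha^2)$.

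Adding the three contributions, for small $\alpha$,
$$\int_{\mathbb R^2}G(\nabla\phi)=-\frac{\pi\alpha}{16}+O(\alpha^2)<0.$$

*Step 3: compact support.* Fix such an $\alpha$. The coefficients of $G$ are bounded, and $\int(\|\nabla\phi\|^2+r^{-2}|\phi|^2)$ is finite. Radial cut-offs near $0$ and $\infty$ therefore turn $\phi$ into a $\theta$-field for which the integral is still negative.

Let $\chi\in C_c^\infty(\mathbb R)$ be real and non-zero, and set $u=\chi(z/R)U$. Then
$$\int Q(\nabla u)=R\,\|\chi\|_{L^2}^2\int G(\nabla\phi)+O(1),$$
which is negative for large $R$. ∎

Fix one field from Lemma 7. Fix $\eta_0>0$ so small that this field still has negative energy for
$$W_3(\nabla u)=Q(\nabla u)+\eta_0\|\nabla u\|^2. \tag{10}$$

### 5.3 The lower bound

**Theorem 4 (Optimality).** *For $d\in\{2,3\}$, let $A$ be the $Q_1$ matrix of $W_d$ on $H_0^1(\omega)^d$. It satisfies Assumption 1 with $p=d$ and absolute constants. There are absolute constants $c,C>0$ with the following property. If $m\ge C\delta$, and if $E$ is any real symmetric matrix such that $A+E$ has an spsd splitting, then*
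$$\operatorname{rank}E\ge c\,N\Lambda_d(m/\delta).$$
*In particular, every splitting of $A$ has $n_-\ge cN\Lambda_d(m/\delta)$.*

*Proof.* The coefficients are bounded. Coercivity follows from Lemma 6 for $d=2$, and from $\int Q(\nabla u)\ge0$ for $d=3$. So Assumption 1 holds.

Select the interior crossings whose first two coordinates are odd multiples of $m$. For $d=3$ these are vertical edges. There are at least $N/9$ of them, and no cube contains two. For each one, let $U'_e$ be the set of nodes at distance less than $m/4$ from its midpoint. If $m\ge4\delta$, this set meets only the four subdomains around $e$. They induce a ring on it, and $\Gamma^0$ consists of the nodes at distance less than $\delta$ from the axis.

The matrix $E=(A+E)-A$ is compatible with the partition, so it does not couple different sets $U_e'$. Lemma 2(ii) gives
$$\operatorname{rank}E\ge\sum_e\operatorname{rank}E[U'_e]\ge\frac12\sum_e\nu_-\big(A[U'_e]_\theta\big). \tag{11}$$

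Consider a $\theta$-field around $e$ that is supported at distance less than $m/4$ from the midpoint and at least $2\delta$ from the axis. Number the four subdomains counterclockwise. On the $s$-th, take the branch of the field that extends $(s-1)\pi/2\le\varphi\le s\pi/2$. The nodal values form vectors $u^s$ as in (5). Apply (5) to the splitting that assigns each element matrix to its cube. It shows that $u^*A[U_e']_\theta u$ is the energy of the $Q_1$ interpolant of the field.

Now let $u_0$ be the field of negative energy from Lemma 6 or from (10), and let $\theta$ be its angle. Consider its dilates $u_R=u_0(\cdot/R)$. If $d=2$, we only use $R=e^{20j}$ with $0\le j<j_m$, so that the coefficient $\beta$ is preserved. By scaling and the $W^{1,\infty}$ interpolation estimate, the interpolant of $u_R$ has energy
$$R^{d-2}\big(\mathcal E(u_0)+O(R^{-1})\big).$$
So there is an absolute constant $R_0$ such that, for $R\ge R_0\delta$, this energy is negative and $u_R$ vanishes within distance $2\delta$ of the axis.

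Fields whose supports are more than 1 apart give orthogonal vectors for $A[U_e']_\theta$. If $d=2$, use all the dilates with $R=e^{20j}\ge R_0\delta$ and $j<j_m$. There are at least $\frac1{20}\log(m/\delta)-C$ of them. If $d=3$, take $R=R_0\delta$ and use separated integer translates of $u_R$ along the axis. At least $cm/\delta$ of them fit in $U'_e$ when $m/\delta$ is large.

In both cases $\nu_-(A[U'_e]_\theta)\ge c\Lambda_d(m/\delta)$ for $m\ge C\delta$, and (11) gives the bound. The last claim is the case $E=A_-$. ∎

**Remark 2.** The example in space is a problem of homogeneous anisotropic elasticity. After exchanging $u_1$ and $u_2$, the form $W_3$ agrees on rank-one matrices with the strain energy
$$(2\varepsilon_{12}-\varepsilon_{33})^2+\varepsilon_{22}^2+4\varepsilon_{13}^2-2\varepsilon_{11}(2\varepsilon_{22}+\varepsilon_{33})+\eta_0\big(2\|\varepsilon\|^2-(\operatorname{tr}\varepsilon)^2\big).$$
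By Plancherel's theorem, the two define the same matrix. This tensor is strongly elliptic but not positive definite, so Corollary 1 does not apply to it.

**Remark 3.** Constant coefficients cannot give such an example if $d=2$ or $p\le2$. In those cases, Terpstra's theorem [20] states that a quadratic form that is non-negative on rank-one matrices is a non-negative form plus a combination of $2\times2$ minors. The minors do not affect $A$, so element matrices give an spsd splitting.

**Remark 4.** Theorem 4 concerns exact low-rank modifications, which is what the Woodbury step uses. It does not exclude other preconditioners, since both examples are spectrally equivalent to $L$. Its constants have not been optimized, and the proof requires a large ratio $m/\delta$.

## 6 Conclusion

A chain of subdomains never forces a second coarse space in AWG. A ring can force one, and the least number of non-positive local eigenvalues is read off exactly from the twisted matrices $A_\theta$. For Cartesian Dirichlet problems of bounded contrast, the worst-case size of the best second coarse space is of order $N\log(m/\delta)$ in the plane and $Nm/\delta$ in space when $m/\delta$ is large. Local constructions attain these orders, and they do better for clamped, uniformly positive definite elasticity with minimal overlap.

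The constructions have not been tested numerically. It remains open whether the constants of Section 4 can be made independent of the contrast, and whether the results extend to unstructured partitions and free boundaries.
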